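\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}
\Large\bf On the estimation of the RKHS slope when the covariance is unknown
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the general functional linear model of Berrendero, Cholaquidis and Cuevas, the slope belongs to the reproducing kernel Hilbert space (RKHS) of the regressor. The estimators known to converge in the norm of that space are built from the true covariance. We ask whether the covariance can be dispensed with when the regressor is stationary and each curve is observed at finitely many points. The answer depends on whether the spectral measure is identifiable, and the favourable case is the one in which it is \emph{not}. In that case, for each $\rho>0$, one explicit estimator has RKHS error at most $\rho$ with probability tending to one, whatever the covariance and the slope. The tolerance cannot be removed: no estimator is consistent in all these models, even with Gaussian regressors and a single known impact point. When a lower envelope $w_0$ for the spectrum is known, we give a necessary and sufficient condition for a consistent estimator to exist. For monotone $w_0$ it is the convergence of $\int \log w_0(\xi)/(1+\xi^2)\,d\xi$.
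\end{abstract}

\section{Introduction}

In most estimation problems the statistician knows the parameter space and the norm in which the error is measured. The RKHS formulation of functional linear regression \citep{bbc2019,bcc2020} is an exception. It covers in one model the classical $L^2$ regression and the regressions on finitely many marginals of the process. In exchange, both the parameter space and its norm depend on the covariance of the regressor, which is usually unknown.

\medskip
\noindent\textit{Some notation}

Let $Y$ and $X(t)$, $t\in[0,1]$, be centered real variables in $L^2(\Omega)$, whose norm is written $\|\cdot\|$. Let $K(s,t)=\E(X(s)X(t))$, let $H_K$ be the RKHS of $K$, and let $L_X$ be the closed linear span of the $X(t)$. Lo\`eve's isometry $\Psi_X:L_X\to H_K$ is given by $\Psi_X(V)(t)=\E(VX(t))$. The model is
\begin{equation}\label{model}
Y=U_X+\varepsilon,\qquad U_X\in L_X,\quad \varepsilon\in L_X^\perp,
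\end{equation}
and its slope is $\alpha=\Psi_X(U_X)$, so that $\alpha(t)=\E(YX(t))$. We put $\|f\|_K=\infty$ if $f\notin H_K$. Given i.i.d.\ copies $(X_i,Y_i)$, $i\le n$, an estimator $\hat\alpha_n$ is \emph{RKHS-consistent} if $\|\hat\alpha_n-\alpha\|_K\to0$ in probability.

We say that $\hat\alpha_n$ is \emph{based on marginals} if it is a measurable function, with values in $C[0,1]$, of
\begin{equation}\label{data}
\zeta\quad\text{and}\quad \big(Y_i,\ X_i(t):\ t\in T_n,\ i\le n\big).
\end{equation}
Here $\zeta$ is an auxiliary randomization with a fixed law, independent of the sample, and $T_n\subset[0,1]$ is a finite set that may depend on $\zeta$. There is no bound on the size of $T_n$.

\medskip
\noindent\textit{The question and the results}

\citet{bcc2020} prove RKHS-consistency for two estimators. The first (their Proposition 6) regularizes the sample cross-covariance with the true covariance operator, and they describe it as an oracle. For its empirical version they obtain consistency in $L^2[0,1]$. The second (their Theorem 3) is $\sum_j\hat\beta_jK(t_j,\cdot)$, where the $\hat\beta_j$ are least squares coefficients on a grid. These coefficients come from the data, but the functions $K(t_j,\cdot)$ are again the true ones.

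Suppose that all we know about $K$ is that it is stationary. Can the slope still be estimated in its own norm? Only the lags in $[-1,1]$ are observed, and they may or may not determine the spectral measure. Call the covariance \emph{indeterminate} if they do not. For estimators based on marginals we prove the following.

\begin{itemize}
\item[(i)] For every $\rho>0$ there is an estimator with $\PP(\|\hat\alpha_n-\alpha\|_K\le\rho)\to1$ for all indeterminate covariances and all slopes. It needs fourth moments and two marginals per curve, and no condition on eigenvalues or smoothness (Theorem \ref{th:pos}).
\item[(ii)] Consider the spectra bounded below by some multiple of a given density $w_0$. An RKHS-consistent estimator exists for this class if and only if the covariance of $w_0$ is indeterminate (Theorem \ref{th:iff}).
\item[(iii)] No estimator is RKHS-consistent for all indeterminate covariances. In fact, any estimator that is pointwise consistent for all of them has unbounded RKHS error for one of them (Theorem \ref{th:neg}).
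\end{itemize}

\medskip
\noindent\textit{Related work}

If $\hat U\in L_X$ is a fitted predictor, then $\|\hat U-U_X\|=\|\Psi_X(\hat U)-\alpha\|_K$. Results on prediction, such as those of \citet{yuan2010}, \citet{hormann2015} and \citet{seo2024}, can thus be read as statements about $\Psi_X(\hat U)$. However, that function cannot be computed without $K$. \citet{johannes2009} estimates the $L^2$ slope for stationary regressors whose eigenfunctions are the trigonometric basis, and hence are known. We are not aware of earlier results on RKHS-consistency over a nonparametric class of stationary covariances whose spaces $H_K$ and eigenfunctions are unknown.

The alternative between determinate and indeterminate covariances is due to \citet{krein1940}. Its description through entire functions is developed in \citet{levinson1964} and \citet{dym1976}, and Lemma \ref{lem:krein} below belongs to that theory. \citet{dette2021} relate the determinacy of the spectral moment problem to the absence of polynomials from $H_K$, which is close in spirit to the first step of our proof of Theorem \ref{th:iff}(b).

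\medskip
\noindent\textit{The organization of the paper}

Section \ref{sec:rkhs} collects the facts we need about $H_K$. The estimator is studied in Section \ref{sec:est}, and the limits of consistent estimation in Section \ref{sec:lim}. Section \ref{sec:con} has some conclusions. Theorem \ref{th:neg} is proved in the Appendix.

\section{The RKHS of a stationary regressor}\label{sec:rkhs}

From now on $K(s,t)=k(s-t)$, with $k$ continuous on $[-1,1]$. By the extension theorem of \citet{krein1940}, every such positive semidefinite kernel has a representation
\[
k(u)=\int e^{iu\xi}\,\mu(d\xi),\qquad |u|\le1,
\]
with $\mu$ a finite symmetric measure on $\R$. Any such $\mu$ is a \emph{spectral measure} of $k$. We call $k$ \emph{determinate} if there is only one, and \emph{indeterminate} otherwise.

We allow complex scalars in $H_K$ and $L_X$. The letter $\ell$ denotes a finite combination of evaluations, $\ell f=\sum_jc_jf(t_j)$ with $t_j\in[0,1]$. Its \emph{symbol} is $\ell(\xi)=\sum_jc_je^{it_j\xi}$, so that $\|\ell X\|^2=\int|\ell(\xi)|^2\mu(d\xi)$. We use two standard descriptions of the norm:
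\begin{align}
\|f\|_K&=\sup\{|\ell f|:\ \|\ell X\|\le1\},\label{dual}\\
\|f\|_K&=\min\Big\{\|g\|_{L^2(\mu)}:\ f(t)=\int e^{it\xi}g(\xi)\,\mu(d\xi)\ \text{ on }[0,1]\Big\}.\label{primal}
\end{align}
Let $\mathcal E(\mu)$ be the closed span in $L^2(\mu)$ of the functions $e^{-is\xi}$, $s\in[0,1]$. The correspondence $X(s)\mapsto e^{-is\xi}$ extends to an isometry $V\mapsto g_V$ from $L_X$ onto $\mathcal E(\mu)$, and $g_V$ represents $\Psi_X(V)$ in \eqref{primal}. The equality $\mathcal E(\mu)=L^2(\mu)$ means that a stationary process on $\R$ with spectrum $\mu$ can be linearly predicted without error from its values on $[0,1]$.

The next lemma is essentially classical. We give a proof because we need the uniform bound in (c). Write $e_z(t)=e^{zt}$.

\begin{lemma}\label{lem:krein}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $k$ is indeterminate.
\item[(b)] $\mathcal E(\mu)\ne L^2(\mu)$ for some spectral measure $\mu$ of $k$.
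\item[(c)] For every $\eta>0$ there is a finite $C_\eta=C_\eta(k)$ such that
\[
\|e_z\|_K\le C_\eta\exp\{(\re z)_++\eta|z|\}\qquad\text{for all }z\in\mathbb C.
\]
\end{itemize}
In that case, for every spectral measure $\mu$ of $k$, each element of $\mathcal E(\mu)$ agrees $\mu$-a.e.\ with an entire function.
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). If $\mu_1\neq\mu_2$ are spectral measures, so is $\mu=(\mu_1+\mu_2)/2$. The bounded nonzero function $d(\mu_1-\mu_2)/d\mu$ is orthogonal to $\mathcal E(\mu)$.

(b)$\Rightarrow$(c). Take a unit vector $g\perp\mathcal E(\mu)$ and put $\varphi(u)=\int e^{iu\xi}g\,d\mu$ for $u\in\R$. This function vanishes on $[0,1]$, but not identically. After a reflection and a translation we may assume that it vanishes on $[-1,0]$ and on no interval $[0,c]$ with $c>0$. By \eqref{primal}, every translate of $\varphi$ has $K$-norm at most one. For $x=\re z>0$ let
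\[
\Phi(z)=\int_0^\infty e^{-zu}\varphi(u)\,du=\int\frac{g(\xi)\,\mu(d\xi)}{z-i\xi}.
\]
For $t\in[0,1]$ we have $\int_{-\infty}^1e^{zs}\varphi(t-s)\,ds=\Phi(z)e^{zt}$. Hence
\begin{equation}\label{laplace}
|\Phi(z)|\,\|e_z\|_K\le e^x/x .
\end{equation}

We next bound $|\Phi|$ from below on average. Splitting $g\mu$ into four positive measures gives $\Phi=\sum_{r=0}^3i^r\Phi_r$, with $\re\Phi_r\ge0$ and $|\Phi_r|\le C/x$. The nonzero analytic function $\Theta=\Phi/(4\prod_r(1+\Phi_r))$ satisfies $|\Theta|\le\min(1,|\Phi|)$. By the canonical factorization of bounded analytic functions in a half-plane,
\[
v(z):=-\log|\Theta(z)|=cx+\int\frac{x}{|z-i\xi|^2}\,\nu(d\xi)+\sum_j\log\Big|\frac{z+\bar z_j}{z-z_j}\Big|,
\]
where $c\ge0$, $\nu\ge0$, $\re z_j>0$ and
\[
\int\frac{\nu(d\xi)}{1+\xi^2}+\sum_j\frac{\re z_j}{1+|z_j|^2}<\infty .
\]
We have $|\Phi(z)|\le Ce^{-cx}$ for $x\geq1$, so $\varphi=0$ on $[0,c]$ by the Paley--Wiener theorem. Therefore $c=0$.

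Let $D_R=\{|z|\le R,\ x>0\}$. The area integral of $x/|z-i\xi|^2$ over $D_R$ is at most $CR^3/(R^2+\xi^2)$. The $j$-th logarithm is bounded both by $2\re z_j/|z-z_j|$ and by $2x\re z_j/|z-z_j|^2$. Using the first bound if $|z_j|\le2R$ and the second otherwise, its integral is at most $CR^3\re z_j/(R^2+|z_j|^2)$. Dominated convergence gives
\begin{equation}\label{area}
\int_{D_R}v=o(R^3)\qquad\text{as }R\to\infty.
\end{equation}

The reflection $t\mapsto1-t$ preserves the norm, so $\|e_z\|_K=e^x\|e_{-z}\|_K$. Extend $v$ by $v(-z)=v(z)$. If $\|\ell X\|\le1$, then by \eqref{laplace} the entire function $F(z)=\ell e_z$ satisfies
\[
\log|F(z)|\le x_++\log_+(1/|x|)+v(z),\qquad x\ne0.
\]
Average the subharmonic function $\log|F|$ over the disc with centre $z$ and radius $\eta|z|/2$. By \eqref{area} we get $\log|F(z)|\le x_++\eta|z|$ for $|z|\ge R_\eta$, where $R_\eta$ does not depend on $\ell$. The maximum principle covers $|z|<R_\eta$, and \eqref{dual} gives (c).

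(c)$\Rightarrow$(a). Let $\mu$ be a spectral measure and take $\theta>0$ with $\mu(\{\theta\})=0$. Since $|\ell(\pm\theta)|\le C\|\ell X\|$ for all $\ell$, the kernel $k(s-t)-c\cos\theta(s-t)$ is positive semidefinite for small $c>0$. Let $\mu'$ be one of its spectral measures. Then $\mu'+\frac c2(\delta_\theta+\delta_{-\theta})$ is a spectral measure of $k$ different from $\mu$.

Finally, by (c) and \eqref{dual}, a sequence of finite combinations of the $e^{-is\xi}$ that converges in $L^2(\mu)$ also converges locally uniformly in $\mathbb C$. This proves the last assertion.
\end{proof}

Thus the spaces $H_K$ of all indeterminate covariances have many elements in common. We will use translates of the $N(0,\tau^2)$ density $G_\tau$.

\begin{lemma}\label{lem:gauss}
Let $k$ be indeterminate, $0<\tau\le1$ and $\eta,h>0$. Then
\begin{gather}
\sup_{s\in\R}\max\big\{\|G_\tau(\cdot-s)\|_K,\ \|G'_\tau(\cdot-s)\|_K\big\}\le C_\eta\,\tau^{-2}e^{\eta^2/\tau^2},\label{near}\\
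\int_{\R\setminus[-h,1+h]}\|G_\tau(\cdot-s)\|_K\,ds\le4\,C_{h/5}\,e^{-h^2/(4\tau^2)}.\label{far}
\end{gather}
\end{lemma}

\begin{proof}
For any real $x$, with $z=x+iy$,
\[
G_\tau(t-s)=\frac1{2\pi}\int e^{zt}e^{-zs+\tau^2z^2/2}\,dy .
\]
We apply Lemma \ref{lem:krein}(c) under the integral and use $\eta|y|\le\eta^2/\tau^2+\tau^2y^2/4$. The choice $x=0$ gives \eqref{near}; the derivative only adds a factor $|y|$.

If $s$ is at distance $d\ge h$ from $[0,1]$, take $x=d/\tau^2$ for $s>1$ and $x=-d/\tau^2$ for $s<0$. With $\eta=h/5$,
\[
\|G_\tau(\cdot-s)\|_K\le\frac{C_\eta}{\tau}\exp\Big\{\frac{-d^2/2+\eta d+\eta^2}{\tau^2}\Big\}\le\frac{C_\eta}{\tau}\,e^{-d^2/(4\tau^2)}.
\]
Integrating in $s$ gives \eqref{far}.
\end{proof}

\section{Estimation of the slope without the covariance}\label{sec:est}

\subsection{An estimator based on trimming and smoothing}

We start from rough estimators $\tilde k$ and $\tilde\alpha$, which are random signed measures on $[-1,1]$ and $[0,1]$ respectively. For a signed measure $\nu$, let $|\nu|_*$ be the supremum of $|\int f\,d\nu|$ over the $1$-Lipschitz functions bounded by one. Regarding $k$ and $\alpha$ as densities, we assume that
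\begin{equation}\label{prelim}
\Delta_n:=|\tilde k-k|_*+|\tilde\alpha-\alpha|_*=O_P(n^{-\gamma})\quad\text{for some }\gamma>0 .
\end{equation}
The value of $\gamma$ need not be known.

Two marginals per curve are enough for this. Let $X$ be jointly measurable, with $\E Y^4+\sup_t\E X(t)^4<\infty$. Draw independent uniform points $S_i\in[0,1]$ and put
\begin{equation}\label{two}
\tilde k=\frac1n\sum_{i=1}^nX_i(0)X_i(S_i)(\delta_{S_i}+\delta_{-S_i}),\qquad
\tilde\alpha=\frac1n\sum_{i=1}^nY_iX_i(S_i)\,\delta_{S_i}.
\end{equation}
The distribution functions of these measures are unbiased, with variance uniformly $O(1/n)$. Integration by parts then gives \eqref{prelim} with $\gamma=1/2$. With this choice, all the estimators below are based on marginals.

Let $n\ge3$ and $0\le h<1/2$. Let $\mathcal B_{n,h}$ be the set of real functions on $\R$ that vanish outside $[h,1-h]$ and have Lipschitz constant at most $\log n$. It is compact in the uniform norm. Let $\hat\beta_{n,h}$ be a measurable minimizer over $\mathcal B_{n,h}$ of the least squares criterion
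\[
\tilde Q(\beta)=\iint\beta(s)\beta(s+u)\,ds\,\tilde k(du)-2\int\beta\,d\tilde\alpha .
\]
Our estimator is the restriction to $[0,1]$ of
\begin{equation}\label{est}
\hat\alpha_{n,h}=G_\tau*\tilde k*\hat\beta_{n,h},\qquad\tau=(\log n)^{-1/2}.
\end{equation}

The smoothing puts the estimator in $H_K$. To see the role of the trimming, note that if $\beta$ is supported in $[h,1-h]$, the observed lags determine $k*\beta$ on the larger interval $[-h,1+h]$. This leaves room to smooth near the endpoints.

Given a tolerance $\rho>0$, we choose $\hat h$ as the largest $h\in\{2^{-2},\dots,2^{-n}\}$ such that
\begin{equation}\label{hhat}
\min_{\mathcal B_{n,h}}\tilde Q-\min_{\mathcal B_{n,0}}\tilde Q\le\rho^2/2,
\end{equation}
and $\hat h=2^{-n}$ if there is none.

\subsection{Convergence in the RKHS norm}

The following bound shows that convolution with $G_\tau*\tilde k$ can replace the unknown isometry $\Psi_X$. It is stated for measures, so it also applies to fitted models of the form $\sum_j\hat\beta_jX(t_j)$.

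\begin{proposition}\label{prop:bound}
Let $k$ be indeterminate, with a spectral measure $\mu$. Let $0<h<1/2$ and $\eta>0$, and let $\beta$ be a signed measure on $[h,1-h]$ with total variation at most $\log n$. Write $V_\beta=\int X\,d\beta$. Then, for every $V\in L_X$,
\begin{align*}
\|G_\tau*\tilde k*\beta-\Psi_X(V)\|_K\le{}&\|V_\beta-V\|+\big\|(1-e^{-\tau^2\xi^2/2})g_V\big\|_{L^2(\mu)}\\
&+4k(0)\,C_{h/5}\,n^{-h^2/4}\log n+C_\eta\,n^{\eta^2}\Delta_n\log^2n .
\end{align*}
\end{proposition}

\begin{proof}
Let $\bar k$ be the Fourier transform of $\mu$ on the whole line, and extend $k$ by zero outside $[-1,1]$. Then
\[
G_\tau*\tilde k*\beta=G_\tau*\bar k*\beta-G_\tau*(\bar k-k)*\beta+G_\tau*(\tilde k-k)*\beta .
\]
The first term is represented in \eqref{primal} by $e^{-\tau^2\xi^2/2}g_{V_\beta}$. Its distance to $\Psi_X(V)$ is therefore at most the sum of the first two terms of the bound.

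The function $(\bar k-k)*\beta$ vanishes on $[-h,1+h]$ and is bounded by $k(0)\log n$. So \eqref{far} gives the third term of the bound.

Finally, let $\ell$ be real with $\|\ell X\|\le1$. By \eqref{near}, the function $s\mapsto\ell G_\tau(\cdot-s)$ and its derivative are bounded by $C_\eta n^{\eta^2}\log n$. Hence
\[
|\ell(G_\tau*(\tilde k-k)*\beta)|\le C_\eta n^{\eta^2}\Delta_n\log^2n,
\]
and we conclude by \eqref{dual}.
\end{proof}

Let $L_h$ be the closed span of $\{X(t):h\le t\le1-h\}$, let $U_h$ be the projection of $Y$ on $L_h$, and put $b(h)=\|U_X-U_h\|$. By mean-square continuity, $b(h)\to b(0)=0$ as $h\to0$.

\begin{theorem}\label{th:pos}
Assume model \eqref{model} with $k$ indeterminate, and assume \eqref{prelim}.
\begin{itemize}
\item[(a)] For fixed $h\in(0,1/2)$, $\|\hat\alpha_{n,h}-\Psi_X(U_h)\|_K\to0$ in probability. In particular, $\hat\alpha_{n,h}$ is RKHS-consistent whenever $U_X\in L_h$.
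\item[(b)] For every $\rho>0$, the choice \eqref{hhat} gives $\PP(\|\hat\alpha_{n,\hat h}-\alpha\|_K\le\rho)\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The population version of $\tilde Q$ is $Q(\beta)=\|V_\beta-U_X\|^2-\|U_X\|^2$. On $\mathcal B_{n,0}$ we have $|\tilde Q-Q|\le2\Delta_n\log^2n$. Therefore
\begin{equation}\label{erm}
\|V_{\hat\beta_{n,h}}-U_X\|^2\le\min_{\beta\in\mathcal B_{n,h}}\|V_\beta-U_X\|^2+4\Delta_n\log^2n,
\end{equation}
where the norm on the left is computed with $\hat\beta_{n,h}$ held fixed. The variables $V_\beta$ with $\beta\in\bigcup_n\mathcal B_{n,h}$ are dense in $L_h$, so the minimum tends to $b(h)^2$. By Pythagoras' theorem, $\|V_{\hat\beta_{n,h}}-U_h\|\to0$ in probability. Now apply Proposition \ref{prop:bound} with $V=U_h$ and $\eta^2<\gamma$. All four terms tend to zero, the second by dominated convergence.

(b) By the same estimates, for each fixed $h$ the left side of \eqref{hhat} tends in probability to $b(h)^2$. Take $h_0=2^{-j}$, $j\ge 2$, with $b(h_0)^2<\rho^2/2$. With probability tending to one, $\hat h$ belongs to the finite set of candidates $h\ge h_0$ with $b(h)^2\le\rho^2/2$. For each of these, (a) gives $\|\hat\alpha_{n,h}-\alpha\|_K\to b(h)<\rho$ in probability.
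\end{proof}

\section{When is consistent estimation possible?}\label{sec:lim}

For the negative results we only need the model with one known impact point,
\begin{equation}\label{impact}
Y=X(t_0)+\varepsilon,\qquad X\text{ Gaussian},\quad\varepsilon\sim N(0,1)\text{ independent of }X.
\end{equation}
Its slope is $\alpha=k(\cdot-t_0)$. Note that the optimal predictor is known here.

\begin{lemma}\label{lem:data}
Fix $n$, $t_0$ and the rule defining $T_n$. Consider the models \eqref{impact} having a spectral measure with nonzero absolutely continuous part. The laws of the data \eqref{data} under these models are mutually absolutely continuous. They depend continuously on $k\in C[-1,1]$ in total variation.
\end{lemma}

\begin{proof}
A nonzero symbol vanishes only on a Lebesgue null set. So, given $\zeta$, the data form a Gaussian vector whose covariance matrix is nonsingular and continuous in $k$. Both claims hold conditionally on $\zeta$, and we integrate over $\zeta$ using dominated convergence.
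\end{proof}

\subsection{Spectra with a known lower envelope}

Let $w_0\ge0$ be even and integrable, with positive integral, and let $k_0$ be the covariance with spectral density $w_0$. Let $\mathcal S(w_0)$ be the class of covariances having a spectral measure $\mu(d\xi)\ge c\,w_0(\xi)\,d\xi$ for some unknown $c>0$. No upper bound or regularity is imposed on $\mu$.

\begin{theorem}\label{th:iff}
\begin{itemize}
\item[(a)] If $k_0$ is indeterminate, there is a sequence $h_n\to0$, depending only on $w_0$, such that $\hat\alpha_{n,h_n}$ is RKHS-consistent in every model \eqref{model} that satisfies $k\in\mathcal S(w_0)$ and \eqref{prelim}.
\item[(b)] Suppose that $k_0$ is determinate. Fix $c>0$ and $t_0\in[0,1]$, and consider \eqref{impact} with the covariances
\[
k_\theta(u)=c\,k_0(u)+\cos(\theta u),\qquad\theta>0,
\]
which belong to $\mathcal S(w_0)$. For any sequence of estimators based on marginals, and for all but countably many $\theta$, we have $\|\hat\alpha_n-\alpha\|_{K_\theta}\ge1$ almost surely for every $n$.
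\end{itemize}
\end{theorem}

In (b) the zero function has error $(1+c\,k_0(0))^{1/2}$. So for small $c$ the data are of almost no use.

\begin{proof}
(a) If $\mu(d\xi)\ge c\,w_0(\xi)d\xi$, then $\|f\|_K\le c^{-1/2}\|f\|_{K_0}$ by \eqref{dual}. Thus $k$ is indeterminate and we can take $C_\eta(k)=c^{-1/2}C_\eta(k_0)$. Let $h_n\to0$ so slowly that
\begin{equation}\label{slow}
C_{h_n/5}(k_0)\,n^{-h_n^2/4}\log n\to0 .
\end{equation}
With $h=h_n$, the right side of \eqref{erm} tends to zero in probability. Proposition \ref{prop:bound}, with $V=U_X$ and $\eta^2<\gamma$, gives the result.

(b) We first show that $H_{K_0}$ contains no nonzero trigonometric polynomial $\sum_{\lambda\in F}c_\lambda e^{i\lambda t}$, where $F\subset\R$ is finite and symmetric. Suppose that one of them equals $\int e^{it\xi}g(\xi)w_0(\xi)d\xi$ on $[0,1]$, with $g\in L^2(w_0)$. Put $\mu_1=w_0\,d\xi+\sum_{\lambda\in F}\delta_\lambda$. The function equal to $g$ off $F$ and to $-c_\lambda$ at $\lambda\in F$ is nonzero and orthogonal to $\mathcal E(\mu_1)$. By Lemma \ref{lem:krein}, the elements of $\mathcal E(\mu_1)$ are restrictions of entire functions.

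The natural projection from $L^2(\mu_1)$ onto $L^2(w_0)$ has a finite-dimensional kernel, so it maps $\mathcal E(\mu_1)$ onto a closed subspace. This subspace contains $\mathcal E(w_0\,d\xi)$, which is all of $L^2(w_0)$ because $k_0$ is determinate. Hence the indicator of $(0,\infty)$ agrees with an entire function a.e.\ on $\{w_0>0\}$. This is impossible, as that function would take each of the values $0$ and $1$ on a set of positive Lebesgue measure.

Let $E_\theta$ be the span of $\cos\theta t$ and $\sin\theta t$. We have shown that $E_\theta\cap H_{K_0}=\{0\}$. By the theorem on sums of kernels \citep{aronszajn1950}, $H_{K_\theta}$ is the orthogonal sum of $H_{cK_0}$ and $E_\theta$. The component in $E_\theta$ of the slope $\alpha_\theta$ is $\cos\theta(\cdot-t_0)$, which has norm one. Therefore
\[
\|f-\alpha_\theta\|_{K_\theta}<1\quad\Longrightarrow\quad f\in H_{K_0}+(E_\theta\setminus\{0\}).
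\]
By the first step, the sets on the right are disjoint for different values of $\theta$. So, for fixed $n$, the events $\{\|\hat\alpha_n-\alpha_\theta\|_{K_\theta}<1\}$ are disjoint subsets of the data space. Only countably many of them have positive probability under the model with $\theta=1$. By Lemma \ref{lem:data}, each of the others is also null under its own model. A union over $n$ completes the proof.
\end{proof}

For monotone envelopes the criterion is explicit.

\begin{corollary}\label{cor:log}
Let $w_0$ be positive and nonincreasing on $[0,\infty)$. There is an estimator based on marginals that is RKHS-consistent in all Gaussian models with $k\in\mathcal S(w_0)$ if and only if
\begin{equation}\label{log}
\int\frac{\log w_0(\xi)}{1+\xi^2}\,d\xi>-\infty .
\end{equation}
\end{corollary}

\begin{proof}
Under \eqref{log}, the Szeg\H{o}--Krein theorem says that even the functions $e^{-is\xi}$, $s\ge0$, fail to span $L^2(w_0)$; see \citet{dym1976}. So $k_0$ is indeterminate and Theorem \ref{th:iff}(a) applies.

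For the converse we use Levinson's theorem \citep[Ch.~VII]{koosis1988}. It states that a finite complex measure $\sigma$ is zero if its Fourier transform vanishes on an interval and
\[
\int_0^\infty\frac{\log|\sigma|([x,\infty))}{1+x^2}\,dx=-\infty .
\]
Suppose that \eqref{log} fails, and let $g\in L^2(w_0)$ be orthogonal to $\mathcal E(w_0\,d\xi)$. Put $\sigma(d\xi)=\xi^{-1}\sin(\xi/4)g(\xi)w_0(\xi)\,d\xi$. Its Fourier transform vanishes on $[1/4,3/4]$, and $|\sigma|([x,\infty))\le Cw_0(x)^{1/2}$ by the Cauchy--Schwarz inequality. Hence $g=0$ and $\mathcal E(w_0\,d\xi)=L^2(w_0)$. By the last assertion of Lemma \ref{lem:krein}, $k_0$ is determinate, and Theorem \ref{th:iff}(b) applies.
\end{proof}

For example, the envelope $\exp(-|\xi|^a)$ allows consistent estimation exactly when $a<1$. Any one of these classes contains all the Ornstein--Uhlenbeck and Mat\'ern covariances, together with their sums with arbitrary stationary covariances. The squared exponential envelope, $a=2$, falls on the other side.

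\begin{remark}\rm
If $w_0=(1+\xi^2)^{-m}$ with $m\in\mathbb N$, extending $f$ to a compactly supported function and using \eqref{primal} gives $\|f\|_{K_0}\le C\|f\|_{C^m[0,1]}$. So we can take $C_\eta(k_0)=C\eta^{-m}$ for $\eta\le 1$. The choice $h_n=\frac14(\log n)^{-1/4}$ then satisfies \eqref{slow} for all $m$ at once.
\end{remark}

\subsection{The tolerance cannot be removed}

One might expect to let $\rho\to0$ slowly in Theorem \ref{th:pos}(b), perhaps in a data-driven way. Neither this nor any other method works.

\begin{theorem}\label{th:neg}
Consider model \eqref{impact} with $t_0=0$ and spectral density $w$. Let $\hat\alpha_n$ be estimators based on marginals. Suppose that $\hat\alpha_n(t)\to\alpha(t)$ in probability, for each $t$, whenever $(1+\xi^2)w(\xi)$ is bounded away from zero and infinity. Then there is a density $w$, bounded below by a positive $w_0$ that is nonincreasing in $|\xi|$ and satisfies \eqref{log}, for which
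\[
\limsup_{n\to\infty}\PP\big(\|\hat\alpha_n-\alpha\|_K>a\big)\ge\frac13\qquad\text{for every }a>0 .
\]
In particular, no estimator based on marginals is RKHS-consistent in all Gaussian models with indeterminate covariance.
\end{theorem}

The last sentence follows from the first part because $|f(t)|\le k(0)^{1/2}\|f\|_K$.

The proof is in the Appendix, and its idea is as follows. Without changing the law of $X$ on $[0,1]$, the rough part of the process can be made nearly periodic, or nearly antiperiodic, with a period slightly larger than one. Next, the spectrum is lowered beyond a very high frequency. The data cannot detect this, but it makes the norm $\|\cdot\|_K$ sensitive to the extrapolation of a function a little beyond $t=1$. A function that reproduces a kink of $\alpha$ near $0$ must then repeat that kink one period later, with the same sign in one model and the opposite sign in the other. No estimator can do both.

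\section{Conclusions}\label{sec:con}

\begin{itemize}
\item[(a)] For stationary regressors, RKHS-consistency does not require the true covariance. It is enough to know a lower envelope of the spectrum whose covariance is indeterminate, and for the classes $\mathcal S(w_0)$ this condition is also necessary.
\item[(b)] Identifiability of the spectrum works against the statistician. In Theorem \ref{th:iff}(b), the norm requires a hidden frequency to be found exactly. In the indeterminate case all sinusoids belong to $H_K$, and an approximate frequency is enough.
\item[(c)] Over all indeterminate covariances, every positive tolerance can be met, while convergence to zero cannot be achieved. By Theorem \ref{th:pos}(a), the obstruction disappears when $U_X$ depends only on the marginals in a known interval $[h,1-h]$.
\item[(d)] The tuning in \eqref{est} was chosen for generality, and we make no claim about optimal rates. The negative results allow any finite number of exact marginals per curve. We do not know whether Theorem \ref{th:neg} remains true for estimators that use entire noiseless trajectories.
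\end{itemize}

\appendix
\section{Appendix: Proof of Theorem \ref{th:neg}}

Write $\PP_w$, $\E_w$ and $k_w$ for the probability, expectation and covariance under the density $w$. The slope is $k_w$ restricted to $[0,1]$.

For $q\ge1$ let $h_q=2^{-q-4}$. Let $\mathcal W_q$ be the set of even bounded densities $w$ that are bounded away from zero on bounded sets and satisfy
\begin{equation}\label{tail}
w(\xi)=c\,\frac{2+\cos(h_q\xi)}{\xi^2}\qquad\text{for }|\xi|>\xi_0,
\end{equation}
for some $c,\xi_0>0$. By hypothesis, $\hat\alpha_n$ is pointwise consistent under each of them. The theorem follows by iterating the next lemma.

\begin{lemma}\label{lem:step}
Let $w\in\mathcal W_q$ and $r>0$. There are $w'\in\mathcal W_{q+1}$, an integer $n\ge q$, a finite combination $\ell$ and a nondecreasing function $\omega\ge0$ on $[0,\infty)$ such that
\begin{itemize}
\item[(a)] $\|w'-w\|_{L^1}<r$;
\item[(b)] $w'(\xi)\ge w(\xi)e^{-\omega(|\xi|)}$ for all $\xi$, and $\int_1^\infty\omega(\xi)\xi^{-2}d\xi\le130\,h_q$;
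\item[(c)] $\E_{w'}|\ell X|^2<1$ and $\PP_{w'}(|\ell\hat\alpha_n|>q)>1/3$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $h=h_q$ and $p=1+2h$, and let $c,\xi_0$ be as in \eqref{tail}. Constants $C$ may depend on $w$ and $h$. We choose three large parameters, in the order $M$, $n$, $\Lambda$.

\medskip
\noindent\emph{Step 1: two densities with the same covariance on $[-1,1]$.} For $M\ge1/h$ define
\[
\phi(\xi)=c\,\frac{2+\cos h\xi}{\xi^2+M^2}\cdot\frac{\cosh hM-\cos h\xi}{\cosh hM+1}.
\]
The last factor vanishes at $\pm iM$, so $\phi$ is entire of exponential type $2h$. It is positive and integrable on $\R$. By the Paley--Wiener theorem,
\begin{equation}\label{pw}
\int e^{iu\xi}\phi(\xi)\,d\xi=0\qquad\text{for }|u|\ge2h .
\end{equation}
On $\R$ the last factor lies in $[1-4e^{-hM},1]$. Hence, for $|\xi|>\xi_0$,
\[
\frac{M^2}{\xi^2+M^2}\le1-\frac{\phi(\xi)}{w(\xi)}\le\frac{M^2}{\xi^2+M^2}+4e^{-hM}.
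\]
On $[-\xi_0,\xi_0]$ we have $\phi/w\le CM^{-2}$. So, for large $M$ and all $\xi$,
\begin{equation}\label{rest}
\frac{e^{-h}\,w(\xi)}{1+\xi^2/M^2}\le w(\xi)-\phi(\xi)\le C\Big(\frac{M^2}{\xi^4}+\frac{e^{-hM}}{\xi^2}\Big).
\end{equation}

Let $\Pi(x)=\sum_{|j|<J}(1-|j|/J)e^{ijx}$ be the Fej\'er kernel of order $J=\lceil M^7\rceil$. It satisfies $\Pi\ge0$ and $|e^{ix}-1|^2\,\Pi(x)\le4/J$. Define the even densities
\[
w^+=w-\phi+\phi\,\Pi(p\xi),\qquad w^-=w-\phi+\phi\,\Pi(p\xi+\pi).
\]
If $|u|\le1$ and $j\ne0$, then $|u+jp|\ge2h$. So \eqref{pw} gives
\begin{equation}\label{same}
k_{w^+}=k_{w^-}=k_w\ \text{ on }[-1,1],\qquad\|w^\pm-w\|_{L^1}\le2\int\phi\le\frac{6\pi c}{M}.
\end{equation}

\medskip
\noindent\emph{Step 2: a kink that the estimator must reproduce.} Put $s=M^{-3}$ and
\[
Bf=f(h+s)-2f(h)+f(h-s).
\]
Its symbol is $B(\xi)=-4\sin^2(s\xi/2)e^{ih\xi}$. By \eqref{rest} and the bound on $\Pi$,
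\begin{equation}\label{small}
v^\pm:=\int|B(\xi)|^2\,|e^{ip\xi}\mp1|^2\,w^\pm(\xi)\,d\xi\le C\Big(M^2s^3+e^{-hM}s+\frac1J\Big)\le\frac{Cs^2}{M}.
\end{equation}
On the other hand, \eqref{tail} and the identity $\int(1-\cos u\xi)\xi^{-2}d\xi=\pi|u|$ show that
\[
k_w(u)+\pi c\Big(2|u|+\tfrac12|u-h|+\tfrac12|u+h|\Big)
\]
is a smooth function of $u$. Therefore $Bk_w=-\pi cs+O(s^2)$.

We now fix $M$ so large that \eqref{rest} holds, $6\pi c/M<r/2$, $v^\pm<(cs/q)^2$ and $|Bk_w|>2cs$. By pointwise consistency we can then fix $n\ge q$ with
\begin{equation}\label{kink}
\PP_w(|B\hat\alpha_n|>cs)>4/5 .
\end{equation}

\medskip
\noindent\emph{Step 3: extrapolation.} We use Newton's backward difference series. Difference formulas are a classical tool for predicting band-limited signals; see \citet{mugler1986}.

Let $\Lambda\ge\max(\xi_0,1/h)$ be a power of two, and put $m=4\Lambda$ and $N=8hm$. Then $N$ is an integer and $N\le m$. For $0<d\le4h$ write $(1-y)^{-dm}=\sum_{j\ge0}a_jy^j$. The coefficients are nonnegative and $\sum_ja_j2^{-j}=2^{dm}$. With $\nabla f(t)=f(t)-f(t-1/m)$, define
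\[
A_df=\sum_{j=0}^Na_j\nabla^jf(1).
\]
This only involves points of $[0,1]$. Its symbol is $e^{i\xi}\sum_{j\le N}a_jy^j$, where $y=1-e^{-i\xi/m}$. We always have $|y|\le2$, and $|y|\le1/4$ if $|\xi|\le\Lambda$. Hence
\begin{align}
|A_d(\xi)-e^{i(1+d)\xi}|&\le2^{-N}2^{dm}\le2^{-16h\Lambda}&&\text{for }|\xi|\le\Lambda,\label{in}\\
|A_d(\xi)|&\le4^N2^{dm}\le2^{80h\Lambda}&&\text{for all }\xi.\label{out}
\end{align}
Put $B_\Lambda=A_{3h+s}-2A_{3h}+A_{3h-s}$. Since $p+h=1+3h$, \eqref{in} shows that $|B_\Lambda(\xi)-e^{ip\xi}B(\xi)|\le4\cdot2^{-16h\Lambda}$ on $[-\Lambda,\Lambda]$.

\medskip
\noindent\emph{Step 4: lowering the tail.} Define
\[
w_\Lambda^\pm(\xi)=
\begin{cases}
w^\pm(\xi),&|\xi|\le\Lambda,\\
c\,e^{-120h\Lambda}\,(2+\cos(h_{q+1}\xi))\,\xi^{-2},&|\xi|>\Lambda,
\end{cases}
\qquad
\ell_\Lambda^\pm=\frac{q}{cs}\,(B_\Lambda\mp B).
\]
Then $w^\pm_\Lambda\in\mathcal W_{q+1}$, and $w_\Lambda^\pm\to w^\pm$ in $L^1$ as $\Lambda\to\infty$. Since $2^{160}<e^{120}$, \eqref{out} shows that the frequencies $|\xi|>\Lambda$ make a vanishing contribution to the variance of $\ell_\Lambda^\pm X$. By Step 3 and \eqref{small},
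\[
\E_{w_\Lambda^\pm}|\ell_\Lambda^\pm X|^2\longrightarrow\Big(\frac q{cs}\Big)^2v^\pm<1 .
\]

We have $\ell_\Lambda^--\ell_\Lambda^+=2qB/(cs)$. So, on the event in \eqref{kink}, at least one of the two numbers $|\ell_\Lambda^\pm\hat\alpha_n|$ exceeds $q$. For each $\Lambda$ there is therefore a sign with $\PP_w(|\ell_\Lambda^\pm\hat\alpha_n|>q)>2/5$. By \eqref{same} and Lemma \ref{lem:data}, the laws of the data under $w_\Lambda^+$ and $w_\Lambda^-$ both converge in total variation to the law under $w$. Thus (a) and (c) hold for large $\Lambda$, with $w'=w_\Lambda^\pm$ and $\ell=\ell_\Lambda^\pm$ for that sign.

Finally, by \eqref{tail} and \eqref{rest}, the first inequality in (b) holds with
\[
\omega(\xi)=h+\log(1+\xi^2/M^2)+(120h\Lambda+\log3)\,\mathbf 1_{\{\xi>\Lambda\}}.
\]
Moreover,
\[
\int_1^\infty\frac{\omega(\xi)}{\xi^2}\,d\xi\le h+\frac\pi M+120h+\frac{\log3}\Lambda\le130h.\qedhere
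\]
\end{proof}

We can now prove the theorem. By Lemma \ref{lem:data}, the two strict inequalities in Lemma \ref{lem:step}(c) persist for all spectral densities in a small closed $L^1$ ball around $w'$. Start from any $w_1\in\mathcal W_1$ and apply Lemma \ref{lem:step} repeatedly. From $w_q$ we obtain $w_{q+1}$, $n_q$, $\ell_q$ and $\omega_q$, together with such a ball around $w_{q+1}$. At each step, take both $r$ and the radius of the new ball smaller than half the radius of the previous ball. The balls are then nested, and $w_q$ converges in $L^1$ to a density $w$ that belongs to all of them. By \eqref{dual}, with $K$ the covariance of $w$,
\[
\PP_w\big(\|\hat\alpha_{n_q}\|_K>q\big)\ge\PP_w\big(|\ell_q\hat\alpha_{n_q}|>q\big)>1/3\qquad\text{for all }q .
\]
Since $n_q\ge q$ and $\|\alpha\|_K=k_w(0)^{1/2}<\infty$, this gives the lower bound in the theorem.

It remains to find the envelope. Put $\omega=\sum_q\omega_q$. This function is nondecreasing and
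\[
\int_1^\infty\omega(\xi)\xi^{-2}\,d\xi\le130\sum_qh_q<\infty,
\]
so it is finite everywhere. We have $w_1(\xi)\ge c_1/(1+\xi^2)$ for some $c_1>0$. By Lemma \ref{lem:step}(b),
\[
w(\xi)\ge w_0(\xi):=\frac{c_1\,e^{-\omega(|\xi|)}}{1+\xi^2}\qquad\text{a.e.}
\]
The function $w_0$ is positive and nonincreasing in $|\xi|$, and it satisfies \eqref{log}. \qed

\end{document}
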